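# Correcting for Chance Without Losing the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural representations are compared using centered kernel alignment (CKA), the Procrustes distance, and many related measures. Some versions of these measures are metrics, and others give the same expected score to every pair of unrelated representations. Can one continuous measure do both and still distinguish all inequivalent representations? We show that it can, for any network widths and any number $n\ge3$ of inputs. We prove that dividing a Euclidean distance by its mean under a permutation null always preserves the triangle inequality. This covers CKA with any kernel. For arbitrary metrics, including the Procrustes distance, we find the exact threshold: the corrected $\alpha$-th power of a metric is always a metric if and only if $\alpha\le\log_5 2$. Finally, we give a correction that needs only two evaluations of the original distance.

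## 1 Introduction

*Representational similarity* is a standard tool for comparing layers, trained networks, and brain recordings. One shows the same $n$ inputs to two systems and scores the agreement of the two response matrices [11, 17]. Two requirements on this score have been studied largely separately.

The first is the *triangle inequality*, which is needed when many networks are clustered or searched for nearest neighbors. Williams et al. [21] obtained metrics from CKA and from Procrustes alignment for this purpose.

The second is a *constant baseline*: unrelated representations should get the same expected score regardless of their widths and spectra. The metrics above fail this badly. For fixed $n$, the distance between two independent Gaussian representations tends to zero as their widths grow. Such biases affect empirical conclusions [6, 13]. The usual remedies are debiased estimators [16] and calibration against randomly permuted inputs [6].

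These remedies do not come with a triangle inequality, and earlier work points to a conflict between the two requirements. The standard chance-adjusted distances between clusterings are not metrics [4, 20]. For binary labelings, no monotone measure meets both requirements [5]. For representations, the available compromises are metrics with an approximate baseline [12] and rank-based scores, which are discontinuous and identify inequivalent representations. To our knowledge, it has remained open whether any compromise is necessary. Appendix A discusses earlier work in more detail.

We show that none is. Let $\pi$ be a uniformly random permutation of the inputs. Then

$$
\frac{\sqrt{1-\mathrm{CKA}(X,Y)}}{\mathbb E_\pi\sqrt{1-\mathrm{CKA}(X,\pi Y)}}
$$

is a metric with baseline exactly one, and it vanishes only on equivalent representations. This is a case of Theorem 1, which applies to every Euclidean distance and every finite group of isometries.

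We then remove the Euclidean assumption. The same correction can fail for the Procrustes distance, but it succeeds for *every* metric that is first raised to the power $\log_5 2\approx0.43$. No larger exponent has this property (Theorem 2). Lastly, we show that no power is needed when the group has two elements, which gives an inexpensive correction (Theorem 3).

## 2 Distances between representations

Fix $n\ge3$. A *representation* is a real $n\times p$ matrix $X$ whose rows are not all equal. The width $p$ is arbitrary. We always center the columns and rescale so that $\|X\|_F=1$, and we write $K_X=XX^\top$.

Two representations are *equivalent* if $K_X=K_Y$. This means that the original point clouds agree up to an isometry and a scaling. A permutation $\pi\in S_n$ acts on a representation by reordering its rows.

Linear CKA is the cosine between Gram matrices:

$$
\mathrm{CKA}(X,Y)=\frac{\langle K_X,K_Y\rangle}{\|K_X\|_F\|K_Y\|_F}.
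$$

Our running examples are the *chordal CKA*, *angular CKA*, and *Procrustes* distances (see [21]):

$$
d_C=\sqrt{1-\mathrm{CKA}},\qquad d_A=\arccos \mathrm{CKA},\qquad d_P(X,Y)=\sqrt{1-\|X^\top Y\|_*}\,,
$$

where $\|\cdot\|_*$ is the nuclear norm. Each of them satisfies $d(\pi X,\pi Y)=d(X,Y)$.

We call a distance *Euclidean* if $d(x,y)=\|\varphi(x)-\varphi(y)\|$ for some map $\varphi$ into a real inner product space. The distance $d_C$ is Euclidean, and so is $\sqrt{1-s}$ for any score $s$ that is a cosine between feature vectors. Examples include kernel CKA, debiased CKA [16, 19], and the Pearson or Spearman correlation of dissimilarity matrices. GULP [1] is also Euclidean.

## 3 Properties of representational distances

Table 1 lists which measures have which properties. We define the properties below and verify the entries for known measures in Appendix B.

**Table 1.** Known measures and, in bold, the new ones.

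| Measure | Metric | Separation | Continuity | Constant baseline |
|---|:-:|:-:|:-:|:-:|
| $d_C$, $d_A$, $d_P$ | ✓ | ✓ | ✓ | ✗ |
| $1-{}$debiased CKA (where defined) | ✗ | ✗ | ✓ | ✓ |
| $1-\mathrm{CKA}$, corrected for chance | ✗ | ✓ | ✓ | ✓ |
| $1-{}$mutual $k$-NN overlap (without ties) | ✓ | ✗ | ✗ | ✓ |
| **$d_C$, corrected for chance** | ✓ | ✓ | ✓ | ✓ |
| **$d_A^{\alpha}$ and $d_P^{\alpha}$ with $\alpha=\log_52$, corrected for chance** | ✓ | ✓ | ✓ | ✓ |

### 3.1 Metric, separation, and continuity

**Definition 1.** A nonnegative function $d$ is a *metric* if it is symmetric, satisfies $d(x,x)=0$, and obeys the triangle inequality. Distinct objects may be at distance zero.

Exactly one equivalence class is fixed by all permutations. It is the regular simplex $K_X=H/(n-1)$, where $H=I-\frac1n\mathbf 1\mathbf 1^\top$. We call a pair $(X,Y)$ *degenerate* if both of its members belong to this class.

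**Definition 2.** A distance has the *separation* property if it vanishes exactly on equivalent pairs. It is *continuous* if it is a continuous function of $(K_X,K_Y)$ on non-degenerate pairs.

### 3.2 Constant baseline

Permuting the rows of $Y$ destroys its relation to $X$ and preserves the geometry of both point clouds. The next definition is the analog, for representations, of the constant baseline of [4, 5].

**Definition 3.** A distance $D$ has a *constant baseline* if $\mathbb E_\pi D(X,\pi Y)$ takes the same positive value for all non-degenerate pairs, where $\pi$ is uniform on $S_n$.

Degenerate pairs must be excluded, because for them every $\pi Y$ is equivalent to $X$.

If $Y$ has i.i.d. rows and is independent of $X$, then $(X,Y)$ and $(X,\pi Y)$ have the same law. So the baseline is also the expected distance between independent representations, provided the pair is almost surely non-degenerate.

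### 3.3 Correction for chance

From now on, $d$ is a metric on an arbitrary set, and $G$ is a finite group acting by isometries: $d(gx,gy)=d(x,y)$. We write $\mathbb E_g$ for the average over $G$. For representations, $G=S_n$ unless we say otherwise.

**Definition 4.** For $\alpha>0$, the *correction for chance* of $d^\alpha$ is

$$
D_\alpha(x,y)=\frac{d(x,y)^\alpha}{m(x,y)},\qquad\text{where}\quad m(x,y)=\mathbb E_g\,d(x,gy)^\alpha .
$$

We set $D_\alpha(x,y)=0$ when $d(x,y)=0$.

This is the normalization behind Cohen's kappa [2] and the adjusted Rand index [8]. We say that $x$ is *fixed* if $d(x,gx)=0$ for all $g\in G$.

**Statement 1.** *The function $D_\alpha$ is symmetric and has the same zeros as $d$. If $x$ or $y$ is not fixed, then $m(x,y)>0$. At every pair with $m(x,y)>0$, the function $D_\alpha$ is continuous and $\mathbb E_gD_\alpha(x,gy)=1$.*

*Proof.* We have $d(x,gy)=d(y,g^{-1}x)$, so $m$ is symmetric. It is also continuous, and $m\ge d^\alpha/|G|$. If $m(x,y)=0$, then $d(x,gx)\le d(x,gy)+d(gy,gx)=0$ for all $g$, so $x$ is fixed, and likewise $y$. The last claim follows from $m(x,gy)=m(x,y)$. ∎

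Only the triangle inequality remains. Its three terms have three different denominators, and it can fail already for three inputs.

**Statement 2.** *Let $n=3$. Then $D_\alpha$ is not a metric for $d=d_C$ and $\alpha>1$, nor for $d\in\{d_A,d_P\}$ and $\alpha\ge1$.*

*Proof.* Let $X,Z,W$ be the three standard basis vectors and let $Y=(1,-1,0)^\top$, all centered and rescaled. A random reordering of $X$, or of $Z$, is uniform on $\{X,Z,W\}$. These three points are equidistant, so $D_\alpha(X,Z)=3/2$.

The absolute correlations of $Y$ with $X,Z,W$ are $\sqrt3/2,\sqrt3/2,0$. With $R=d(Y,W)/d(Y,X)$, this gives

$$
D_\alpha(X,Y)=D_\alpha(Y,Z)=\frac{3}{2+R^\alpha}.
$$

The triangle inequality therefore fails when $R^\alpha>2$. We have $R=2$ for $d_C$, $R=\frac{\pi}{2\arccos(3/4)}>2$ for $d_A$, and $R=1+\sqrt3$ for $d_P$. ∎

## 4 Metric theorems for chance correction

We start with Euclidean distances and use three classical facts about real inner product spaces.

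- *Ptolemy's inequality:* $\|x-z\|\,\|y-w\|\le\|x-y\|\,\|z-w\|+\|y-z\|\,\|x-w\|$.
- *The energy inequality* [18]: let $U,U',V,V'$ be independent and finitely supported, with $U'$ distributed as $U$ and $V'$ as $V$. Then $2\,\mathbb E\|U-V\|\ge\mathbb E\|U-U'\|+\mathbb E\|V-V'\|$.
- *Schoenberg's theorem* [14]: if $d$ is Euclidean and $0<\alpha\le1$, then $d^\alpha$ is Euclidean.

In every proof of a triangle inequality below, we may assume that the three distances are positive. Indeed, the case $d(x,z)=0$ is trivial. If $d(x,y)=0$, then $D_\alpha(x,z)=D_\alpha(y,z)$, and the case $d(y,z)=0$ is symmetric.

**Theorem 1.** *If $d$ is Euclidean and $0<\alpha\le1$, then $D_\alpha$ is a metric for every finite group of isometries. This is false for every $\alpha>1$.*

*Proof.* The second claim follows from Statement 2. For the first, Schoenberg's theorem lets us assume $\alpha=1$.

Let $a,b,c$ be the values of $d$ on the pairs $(x,y),(y,z),(x,z)$, and let $A,B,C$ be the values of $m$ on the same pairs. Average Ptolemy's inequality over $w=gx$, and separately over $w=gz$:

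$$
cA\le aC+b\,m(x,x),\qquad cB\le a\,m(z,z)+bC .
$$

Dividing by $AC$ and $BC$, respectively, we get

$$
\frac cC\le\frac aA+\lambda\,\frac bB,\qquad \frac cC\le\lambda'\,\frac aA+\frac bB, \tag{1}
$$

where $\lambda=\dfrac{B\,m(x,x)}{AC}$ and $\lambda'=\dfrac{A\,m(z,z)}{BC}$.

Apply the energy inequality to uniformly random points of the orbits of $x$ and $z$. It gives $2C\ge m(x,x)+m(z,z)$, and hence

$$
\lambda\lambda'=\frac{m(x,x)\,m(z,z)}{C^2}\le1 .
$$

So $\lambda\le1$ or $\lambda'\le1$, and the corresponding part of (1) implies the triangle inequality. ∎

**Arbitrary metrics.** Both Ptolemy's inequality and the energy inequality can fail in a general metric space. A smaller exponent compensates for this.

**Theorem 2.** *Let $\alpha>0$. The function $D_\alpha$ is a metric for every metric $d$ and every finite group of isometries if and only if $\alpha\le\log_52$.*

The difficulty comes from points in the orbit of $x$ that lie close to $z$, since they make $m(x,z)$ small. We use the group to match each such point with an orbit point close to $x$, which is then far from $z$. The following lemma bounds the contribution of a matched pair. It is proved in Appendix C.

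**Lemma 1.** *Let $\alpha=\log_52$, let $a,b>0$ with $a+b=1$, and put $S=a^\alpha+b^\alpha$. For $0\le t\le1/3$, define*

$$
\kappa(t)=t^\alpha+(1-2t)^\alpha,\qquad \Phi_{a,b}(t)=(t+b)^\alpha+\min\{1-2t+b,\;2t+a\}^\alpha .
$$

*Then*

*(i) $a^\alpha(1+3b)^\alpha+b^\alpha(1+3a)^\alpha\le S^2$;*

*(ii) $a^\alpha\Phi_{a,b}(t)+b^\alpha\Phi_{b,a}(t)\le S^2\kappa(t)$.*

*Proof of Theorem 2. Necessity.* Take vertices $x_i,y_i,z_i$ for $1\le i\le N$, where $N\ge3$. Join $x_i$ to $z_j$ by an edge of length $1$ whenever $i\ne j$. Join $y_i$ to $x_i$ and to $z_i$ by edges of length $3/2$. Let $d$ be the shortest-path metric, and let $S_N$ permute the indices.

We have $d(x_i,z_i)=3$, and $d(x_i,y_j)=d(z_i,y_j)=5/2$ for $i\neq j$. As $N\to\infty$,

$$
D_\alpha(x_1,z_1)\to3^\alpha,\qquad D_\alpha(x_1,y_1)=D_\alpha(y_1,z_1)\to(3/5)^\alpha .
$$

The triangle inequality thus forces $5^\alpha\le2$.

*Sufficiency.* Since $d^\theta$ is a metric for $0<\theta\le1$, it is enough to consider $\alpha=\log_52$. Rescaling $d$ does not change $D_\alpha$, so assume $d(x,z)=1$. Let $L=d(x,y)+d(y,z)\ge1$, and put

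$$
a=\frac{d(x,y)}L,\quad b=\frac{d(y,z)}L,\quad A=\frac{m(x,y)}{L^\alpha},\quad B=\frac{m(y,z)}{L^\alpha},\quad C=m(x,z).
$$

We must show that $a^\alpha/A+b^\alpha/B\ge1/C$. By Cauchy–Schwarz, the left side is at least $S^2/(a^\alpha A+b^\alpha B)$. So it suffices to prove

$$
a^\alpha A+b^\alpha B\le S^2C. \tag{2}
$$

Let $t_g=d(z,gx)$ and $r_g=d(y,gx)/L$. Then $C=\mathbb E_g t_g^\alpha$ and $A=\mathbb E_g r_g^\alpha$. Since $L\ge1$,

$$
r_g\le\min\{t_g+b,\; d(x,gx)+a\}.
$$

Let $T=\{g:t_g<1/3\}$, and let $g_0$ minimize $t_g$ over $G$. The *partner* of $g\in T$ is $g'=g_0^{-1}g$. It satisfies

$$
d(x,g'x)=d(g_0x,gx)\le t_{g_0}+t_g\le2t_g,\qquad\text{so}\qquad t_{g'}\ge1-2t_g>1/3 .
$$

Thus the partners are distinct and lie outside $T$. In particular,

$$
\frac1{|G|}\sum_{g\in T}\kappa(t_g)\le C. \tag{3}
$$

Put $k=(1+3b)^\alpha$. We bound the sum of $r_g^\alpha-kt_g^\alpha$ over $G$, distinguishing three kinds of terms.

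- An element $g\in T$ contributes at most $(t_g+b)^\alpha-kt_g^\alpha$.
- Its partner has $r_{g'}\le\min\{t_{g'}+b,\,2t_g+a\}$. Because $k\ge1$, the function $s\mapsto\min\{s+b,\,2t_g+a\}^\alpha-ks^\alpha$ is nonincreasing. So the partner contributes at most the value of this function at $s=1-2t_g$.
- Any other element has $t_g\ge1/3$. Then $r_g\le(1+3b)t_g$, and its contribution is nonpositive.

Therefore

$$
A-kC\le\frac1{|G|}\sum_{g\in T}\bigl(\Phi_{a,b}(t_g)-k\,\kappa(t_g)\bigr).
$$

Now exchange the roles of $x$ and $z$. The numbers $d(x,gz)=t_{g^{-1}}$ form the same multiset as before. With $k'=(1+3a)^\alpha$, we obtain

$$
B-k'C\le\frac1{|G|}\sum_{g\in T}\bigl(\Phi_{b,a}(t_g)-k'\kappa(t_g)\bigr).
$$

Let $Q=a^\alpha k+b^\alpha k'$, so that $Q\le S^2$ by Lemma 1(i). Add the last two inequalities with weights $a^\alpha$ and $b^\alpha$. Lemma 1(ii) and (3) give

$$
a^\alpha A+b^\alpha B-QC\le\frac{S^2-Q}{|G|}\sum_{g\in T}\kappa(t_g)\le(S^2-Q)\,C .
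$$

This is (2). ∎

Together with Statement 1, the two theorems answer our main question.

**Corollary 1.** *For every $n\ge3$, the corrections for chance of $d_C$, $d_A^{\log_52}$, and $d_P^{\log_52}$ are continuous, separating metrics with baseline one on the set of representations of all widths.*

**Small groups.** One can also keep $\alpha=1$ for an arbitrary metric and restrict the group instead. The positive part of the next theorem is a variant of the classical Steinhaus transform [3].

**Theorem 3.** *Let $G$ be a finite group. The function $D_1$ is a metric for every metric space on which $G$ acts by isometries if and only if $|G|\le2$.*

*Proof.* For the trivial group, $D_1$ is the discrete metric on classes of points at distance zero.

Let $G=\{e,\sigma\}$. Take $a,b,c$ as in the proof of Theorem 1, and let $c'=d(x,\sigma z)$. Then $d(x,\sigma y)\le c'+b$ and $d(y,\sigma z)\le c'+a$. Hence

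$$
D_1(x,y)+D_1(y,z)\ge\frac{2(a+b)}{a+b+c'}\ge\frac{2c}{c+c'}=D_1(x,z).
$$

Now let $|G|=N\ge3$ and fix $h\neq e$. Take a clique on vertices $x_g$, $g\in G$, with edges of length $1$. For each $g$, join a new vertex $y_g$ to $x_g$ and $x_{gh}$ by edges of length $1/2$. Left multiplication preserves the shortest-path metric, and

$$
D_1(x_e,y_e)+D_1(y_e,x_h)=\frac{2N}{3N-4}<\frac N{N-1}=D_1(x_e,x_h).\qquad∎
$$

## 5 Corrected distances in practice

**Sampling permutations.** The denominators in Corollary 1 average $n!$ terms, but they are easy to approximate. Whenever $D_\alpha$ is a metric,

$$
D_\alpha(x,y)\le\mathbb E_gD_\alpha(x,gy)+\mathbb E_gD_\alpha(gy,y)\le2 .
$$

So every term $d(x,gy)^\alpha$ is at most twice the mean. By Hoeffding's inequality, $k$ random permutations estimate $m(x,y)$ within relative error $\varepsilon$ with probability at least $1-2e^{-k\varepsilon^2/2}$. This bound does not depend on $n$ or on the widths.

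**Exact guarantees at low cost.** Sampling preserves the properties only approximately. Averaging over a subgroup keeps the triangle inequality and the baseline exact.

**Statement 3.** *Let $D_\alpha$ be defined using a subgroup $G\le S_n$. If $X$ is not fixed by $G$, then $\mathbb E_\pi D_\alpha(X,\pi Y)=1$ for every $Y$, where $\pi$ is uniform on all of $S_n$.*

*Proof.* For each $g\in G$, the permutation $g\pi$ is uniform. So the expectation equals $\mathbb E_\pi\mathbb E_gD_\alpha(X,g\pi Y)$, which is one by Statement 1. ∎

For example, split the inputs into pairs, leaving one out if $n$ is odd, and let $\sigma$ swap the members of each pair. For any permutation-invariant metric $d$, Theorem 3 and Statement 3 show that

$$
\frac{2\,d(X,Y)}{d(X,Y)+d(X,\sigma Y)} \tag{4}
$$

is a metric with baseline one. This version has two drawbacks. It depends on the pairing, which must be shared by all comparisons. Its baseline guarantee also excludes representations fixed by $\sigma$, which for $d_C,d_A,d_P$ form a set of measure zero.

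**Large samples.** The correction over $S_n$ disappears when there are many more inputs than features.

**Statement 4.** *Let $X,Y$ have widths $p,q$, let $G=S_n$, and let $0<\alpha\le1$. Put $\mu=\sqrt{pq}/(n-1)$ if $d=d_C$, and $\mu=\sqrt{\min\{p,q\}/(n-1)}$ if $d=d_P$. If $\mu<1$, then*

$$
d(X,Y)^\alpha\le D_\alpha(X,Y)\le\frac{d(X,Y)^\alpha}{1-\mu}.
$$

The proof is in Appendix B. For fixed widths, $D_\alpha$ and $d^\alpha$ therefore have the same limit as $n\to\infty$. For every $n$, they also give the same permutation $p$-value, because $m(X,\pi Y)$ does not depend on $\pi$.

## 6 Conclusion and future work

We have shown that a continuous, separating distance between representations can satisfy the triangle inequality and have an exactly constant baseline. The largest exponent for which chance correction always yields a metric is $1$ for Euclidean distances and $\log_52$ for general metrics.

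For a cosine score $s$ such as CKA, we suggest correcting $\sqrt{1-s}$ rather than $1-s$. For other metrics, one can use the exponent $\log_52$, or formula (4) when evaluations are expensive. The theorems apply equally to partitions, rankings, and graphs on a common vertex set.

Some questions remain. For the Procrustes distance alone, our results place the best exponent between $\log_52$ and $\log2/\log(1+\sqrt3)\approx0.69$. A constant baseline removes the bias for unrelated representations, but we do not claim unbiased estimation of a population distance between related ones. Finally, our proofs do not cover null models that are not given by a group action.

## A Related work

The closest attempt to combine our two requirements for representations is that of Lange et al. [12]. They use an estimator of the Hilbert–Schmidt independence criterion that has low bias and is an inner product, so the resulting angle is a metric. The unbiased estimator of [16] is also an inner product, by the U-centering identity of [19]. In both cases, a metric is obtained through a nonlinear transformation, after which the baseline is only approximately constant. For CKA, our improvement is an exact baseline together with separation. For general metrics such as $d_P$, which have no such inner product form, we know of no earlier calibration with a guaranteed triangle inequality.

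Gröger et al. [6] calibrate general similarity scores against the permutation null. Shi et al. [15] compute null moments of CKA, debiased CKA, and the mutual nearest-neighbor score of [9]. The null means of these scores in Appendix B are known, and we rederive them for completeness.

For clusterings, Vinh et al. [20] observed that their adjusted information distances are not metrics. For binary labelings, Gösgens et al. [5, Theorem 1] proved that no distance with a constant baseline is monotone, in the sense of strictly improving whenever one wrong label is corrected. Their proof tests labelings with a single positive element, as does our Statement 2. Our results are consistent with their theorem. The function $D_\alpha$ increases with $d$ while the two orbits stay the same, but correcting a label changes an orbit.

In metric geometry, Klamkin and Meir [10] and Hästö [7] study when $\|x-y\|/M(\|x\|,\|y\|)$ is a metric. The use of Ptolemy's inequality for normalized distances comes from this literature. Our denominators depend on two whole orbits rather than on two norms. We control them by the energy inequality in Theorem 1 and by the matching argument in Theorem 2.

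## B Checking the properties

**Uncorrected distances.** The distances $d_C,d_A,d_P$ are continuous, separating metrics [21]. In the example of Statement 2, we have $d(X,Z)\le2d(X,Y)$ and $d(X,Z)<d(W,Y)$. So the null mean $\frac23d(X,Z)$ of the pair $(X,Z)$ is smaller than the null mean $\frac13\bigl(2d(X,Y)+d(W,Y)\bigr)$ of the pair $(X,Y)$.

**Corrected $1-\mathrm{CKA}$.** This is $D_2$ for $d=d_C$, so Statements 1 and 2 apply.

**Debiased CKA.** For $n\ge4$, let $\mathcal U$ be the space of symmetric matrices with zero diagonal and zero row sums. It has dimension at least two. Debiased CKA is the cosine between the orthogonal projections of $K_X$ and $K_Y$ onto $\mathcal U$ [19].

The permutation average of any element of $\mathcal U$ is zero, which gives the constant baseline. For nonzero $U\in\mathcal U$ and all large $\lambda$, the matrix $U+\lambda H$ is a multiple of some $K_X$ and has projection $U$. Varying $\lambda$ disproves separation. Three coplanar directions at angles $0,\pi/4,\pi/2$ disprove the triangle inequality for one minus the cosine.

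**Mutual nearest neighbors.** Let $1\le k<n-1$ and assume there are no ties. One minus the overlap is a multiple of the Hamming distance between the directed $k$-nearest-neighbor graphs. Each directed edge appears in a randomly relabeled graph with probability $k/(n-1)$, so the baseline is constant. There are only finitely many such graphs, so the score is neither separating nor continuous across ties.

**Proof of Statement 4.** The average $\mathbb E_\pi K_{\pi Y}$ is permutation-invariant, has zero row sums, and has trace one. It therefore equals $H/(n-1)$, and

$$
\mathbb E_\pi\|X^\top\pi Y\|_F^2=\mathbb E_\pi\langle K_X,K_{\pi Y}\rangle=\frac1{n-1}.
$$

Write $d=\sqrt{1-s}$ with $s\in[0,1]$. For $d_C$, use $\|K_X\|_F\ge p^{-1/2}$ and $\|K_Y\|_F\ge q^{-1/2}$. For $d_P$, use $\|\cdot\|_*\le\sqrt{\min\{p,q\}}\,\|\cdot\|_F$ and Jensen's inequality. In both cases, $\mathbb E_\pi s(X,\pi Y)\le\mu$. Since $1-s\le d^\alpha\le1$, we get $1-\mu\le m(X,Y)\le1$. ∎

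## C Proof of Lemma 1

Both claims are symmetric in $a$ and $b$, so assume $b\le a$. Besides $5^\alpha=2$, we use only the following numerical bounds:

$$
0.43<\alpha<0.431,\qquad 2^\alpha<1.348,\qquad 1.605<3^\alpha<1.61,\qquad 1.8<4^\alpha<1.817 .
$$

### C.1 Part (i)

Let $r=a/b\ge1$ and $f(r)=(r+4)^\alpha-r^\alpha$. The function $f$ is decreasing, and $f(1)=1$. After division by $(ab)^\alpha$, the claim becomes

$$
h(r):=f(r)+f(1/r)\le2 .
$$

For $r\ge125$, we have $h(r)\le4\alpha r^{\alpha-1}+4^\alpha<0.12+1.817<2$. Since $h(1)=2$, it remains to show that $h'\le0$ on $[1,125]$.

Put

$$
\beta=1-\alpha,\qquad x_1=\frac1{4r+1},\qquad x_2=\frac r{r+4},\qquad M=\frac{4r+1}{r+4},\qquad w(x)=\frac{1-x^\beta}{1-x}.
$$

Differentiation gives $rh'(r)/\alpha=r^{-\alpha}(1-x_1^\beta)-r^\alpha(1-x_2^\beta)$. Since $(1-x_2)/(1-x_1)=M/r$, the inequality $h'(r)\le0$ is equivalent to

$$
r^{2\alpha-1}M\ge\frac{w(x_1)}{w(x_2)}. \tag{5}
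$$

For $r\ge1$, $\log M$ is a concave function of $\log r$, because its derivative $15/(17+4r+4/r)$ is decreasing.

*The range $1\le r\le5$.* At the endpoints, $M=1$ and $M=7/3>\sqrt5$. By concavity, $M\ge\sqrt r$ throughout the range.

For $x=e^{-2y}$, we have $x^{\alpha/2}w(x)=\sinh(\beta y)/\sinh y$. This ratio decreases in $y$, so it increases in $x$. As $x_2/x_1=rM\ge1$, we get $w(x_1)/w(x_2)\le(rM)^{\alpha/2}$.

Thus (5) follows from $M^{1-\alpha/2}\ge r^{1-3\alpha/2}$, which holds because $M\ge\sqrt r$ and $\alpha\ge2/5$.

*The range $5\le r\le125$.* On $(0,1)$ we have $\beta\le w\le1$, so the right side of (5) is at most $1/\beta<1.8$. By concavity, the left side is smallest at an endpoint. Its values there are $\frac45\cdot\frac73$ and $\frac{64}{125}\cdot\frac{501}{129}$, and both exceed $1.8$.

### C.2 Part (ii)

Write $t'=1-2t$ and $\kappa=\kappa(t)$.

*Case 1: $1/5\le t\le1/3$.* Define

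$$
e(s)=(s+b)^\alpha-\bigl((1+3b)s\bigr)^\alpha=\alpha b(1-3s)\int_0^1\xi_\theta(s)^{\alpha-1}\,d\theta,
$$

where $\xi_\theta(s)=(1-\theta)(s+b)+\theta(1+3b)s$.

Since $t'\le3t$, we have $\xi_\theta(t')\le3\xi_\theta(t)$. As $3^{\alpha-1}>1/2$, this gives $2\xi_\theta(t')^{\alpha-1}\ge\xi_\theta(t)^{\alpha-1}$. Also, $1-3t'=-2(1-3t)$. Hence $e(t)+e(t')\le0$, and

$$
\Phi_{a,b}(t)\le(t+b)^\alpha+(t'+b)^\alpha\le(1+3b)^\alpha\kappa .
$$

The same argument gives $\Phi_{b,a}(t)\le(1+3a)^\alpha\kappa$. The claim now follows from part (i).

*Estimates for $t\le1/5$.* Let $u=t^\alpha\le1/2$. Then $t=u^2t^{1-2\alpha}\le0.8u^2$. Bounding concave functions from below by their chords on $[0,1/5]$, we get

$$
(1-2t)^\alpha\ge1-t\ge1-0.8u^2,\qquad (1-t)^\alpha\ge1-t/2\ge1-0.4u^2. \tag{6}
$$

In particular, $\kappa\ge1$. Moreover,

$$
\kappa\cdot\bigl(t^\alpha+(1-t)^\alpha\bigr)\ge(1+u-0.8u^2)(1+u-0.4u^2)=1+u\,(2-0.2u-1.2u^2+0.32u^3).
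$$

The last bracket decreases on $[0,1/2]$ and equals $1.64>3^\alpha$ at $u=1/2$. Therefore

$$
\kappa\cdot\bigl(t^\alpha+(1-t)^\alpha\bigr)\ge1+(3t)^\alpha. \tag{7}
$$

*Case 2: $t\le1/5$ and $t\le b$.* For $s\in[t,1-t]$, let

$$
F(s)=\bigl[\kappa s^\alpha-(s+2t)^\alpha\bigr]+\bigl[\kappa(1-s)^\alpha-(1-s+t)^\alpha\bigr].
$$

Each bracket is concave in $s$, because $\kappa\ge1$. By (7), $F(t)\ge0$. By concavity of the power function,

$$
F(1-t)-F(t)=\bigl[(3t)^\alpha-(2t)^\alpha\bigr]-\bigl[(1+t)^\alpha-1\bigr]\ge0 .
$$

So $F\ge0$ on the whole interval, which contains both $a$ and $b$. The inequality $F(a)\ge0$ gives $\Phi_{a,b}(t)\le S\kappa$, and $F(b)\ge0$ gives $\Phi_{b,a}(t)\le S\kappa$. The claim follows.

*Case 3: $b\le t\le1/5$.* Let $v=b^\alpha\le1/2$. The increment $(s+b)^\alpha-s^\alpha$ decreases in $s$. Since $t\ge b$ and $t'\ge3b$,

$$
\Phi_{a,b}(t)\le\kappa+(2^\alpha-1+4^\alpha-3^\alpha)\,v\le(1+0.56v)\,\kappa .
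$$

Next, $2t+b\le3t\le1\le t+a$, and the outer two numbers have the same sum as the inner two. Concavity and (7) give

$$
\Phi_{b,a}(t)\le(t+a)^\alpha+(2t+b)^\alpha\le1+(3t)^\alpha\le\bigl(t^\alpha+(1-t)^\alpha\bigr)\kappa\le\frac{1+4^\alpha}2\,\kappa\le1.41\,\kappa .
$$

Finally, let $\rho=a^\alpha$. Applying (6) with $b$ in place of $t$ gives $1-0.4v^2\le\rho\le1$. Since $S=\rho+v$,

$$
\begin{aligned}
S^2-\rho(1+0.56v)-1.41v&=v^2-\rho(1-\rho)+v(1.44\rho-1.41)\\
&\ge0.6v^2+0.03v-0.576v^3\ge0 .
\end{aligned}
$$

Multiplying by $\kappa$ proves the claim. ∎
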